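# Optimal and Adaptive Temporal-Difference Calibration of Black-Box Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Wen, Chen, Zhang and Zhou (2026) calibrate a black-box simulator by derivative-free temporal-difference (TD) learning. Their limit theorems have rate exponents in the rollout budget that approach $1/2$ for a correctly specified simulator and $1/3$ otherwise, with a different tuning in each case. We determine the optimal rate between these cases. Suppose there are $T$ transitions and $N\ge T$ rollouts, and the Bellman discrepancy is at most $\varepsilon$. For a three times differentiable simulator, the minimax error is of order $T^{-1/2}+(\varepsilon/N)^{1/3}$. With at most $N^{2/3}$ states it drops to $T^{-1/2}+\varepsilon N^{-1/3}$, which a pooled TD update attains without knowing $\varepsilon$. On general state spaces, not knowing $\varepsilon$ costs a factor of exact order $\log^{1/3}(e+TN^{-2/3})$. A sequential choice of the perturbation radius pays no more than this, and loses only a constant under correct specification. We also prove a centered central limit theorem that reaches both endpoint exponents and yields confidence intervals without additional rollouts. The results extend to higher smoothness.

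## 1 Introduction

A simulator used to evaluate a policy must first be tuned to the system it imitates. The data for this are transitions recorded on the target system and simulator rollouts run at chosen states and parameters. Both are costly, and rollouts are noisy and carry no gradients.

Zeng et al. (2026) define the calibrated parameter as the root of a TD equation and estimate it with finite differences. They observe that the finite-difference bias enters this equation multiplied by the Bellman discrepancy. A correct simulator therefore tolerates a constant perturbation radius, and their Theorem 3 gives a central limit theorem with any exponent below $1/2$ in the number of rollouts. For a misspecified simulator, their Theorem 2 gives exponents below $1/3$. Their last-iterate bounds attain the two endpoints in mean square, again with separate tunings.

A useful simulator is usually close to correct without being exactly so, and its user seldom knows how close. What accuracy is possible when the discrepancy is small? Can another use of the rollouts do better than these algorithms? Can one procedure serve every level of discrepancy?

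We answer these questions. Let $T$ be the number of transitions, $N\ge T$ the number of rollouts, $K\le\infty$ the number of states, and $\varepsilon$ a bound on the discrepancy. For three times differentiable simulators, the contributions are as follows.

- First, we pool the TD residuals observed at the same state before multiplying them by noisy gradients. The resulting error is at most of order
$$T^{-1/2}+\Big\{\frac{\varepsilon\,(\varepsilon^2+\min(1,K/T))}{N}\Big\}^{1/3}.$$

- Second, we prove a lower bound for all procedures, including those that choose rollouts sequentially. It matches this rate when $K\le N^{2/3}$ and when $K\ge6T^2$, in particular for unrestricted state spaces. It matches up to a logarithm in between.

- Third, we find the price of not knowing $\varepsilon$. It is a constant when $K\le N^{2/3}$, and of exact order $\log^{1/3}(e+TN^{-2/3})$ for unrestricted state spaces.

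- Finally, a Newton correction gives centered normal limits at exactly $N^{1/2}$ and $N^{1/3}$, with only two moments of the rollout noise. With more replication it reaches the covariance of TD with exact gradients. Student-$t$ intervals are valid in all these regimes.

Three bodies of work are relevant. The first is derivative-free stochastic approximation (Kiefer and Wolfowitz, 1952). Higher-order differences go back to Fabian (1967), and optimal rates for locating a minimum to Chen (1988) and Polyak and Tsybakov (1990). Zhang et al. (2026) give the sharp dependence on dimension. Lam, Li and Zhang (2020) obtain the minimax rate for estimating one gradient from a fixed design. Li, Lam and Peng (2026) tune the radius by a pilot run, for a fixed function with nonzero third derivative. In those problems the function to be differentiated can be queried directly. Here it is an average of simulator values weighted by an unobserved discrepancy, which is why the number of states affects the rate.

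The second concerns bilinear functionals and adaptation. Priors with hidden random signs are a standard source of lower bounds for such functionals (Robins et al., 2009; Balakrishnan, Kennedy and Wasserman, 2023). We combine them with sequential queries. Comparing estimates across bandwidths, at a logarithmic cost, is due to Lepski (1990). Our rule for abandoning uninformative radii borrows from quickest search (Lai et al., 2011; Malloy, Tang and Nowak, 2013).

The third supplies standard algorithmic tools. We use geometrically growing batches (Friedlander and Schmidt, 2012), the classical one-step correction, and Studentization across batches (Ibragimov and Müller, 2010). The effect of search directions on the limiting covariance was analyzed by Chen et al. (2024).

Section 2 describes the calibration problem and Section 3 the algorithms. Section 4 gives the minimax and adaptive rates, Section 5 treats inference, and Section 6 lists what remains open. All proofs are in the Appendix.

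## 2 Temporal-Difference Calibration

We work in the model of Zeng et al. (2026). A fixed policy induces a transition kernel $P^\pi$ with stationary law $\mu$. Its value function for the discount factor $\gamma\in[0,1)$ is $V^\pi$. The simulator with parameter $\theta\in\mathbb R^d$ has value function $V(\cdot;\theta)$. For a stationary transition $(s,r,s')$, the TD residual, the Bellman discrepancy and the mean field are
$$
\delta(\theta)=r+\gamma V(s';\theta)-V(s;\theta),\qquad
\varepsilon_{\rm B}(s;\theta)=\mathbb E[\delta(\theta)\mid s],\qquad
G(\theta)=\mathbb E[\delta(\theta)\nabla V(s;\theta)].
$$
Derivatives are taken in $\theta$. The calibration target is the root $\theta^*$ of $G$. Write $\delta^*=\delta(\theta^*)$, $\varepsilon_\theta=\|\varepsilon_{\rm B}(\cdot;\theta)\|_\mu$ and $\varepsilon_*=\varepsilon_{\theta^*}$, where $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm. Correct specification means $\varepsilon_*=0$.

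Fix an integer $p\ge2$ and constants $L,\sigma>0$ and $H\ge1$.

**Assumption 1 (Sampling).** The transitions $(s_t,r_t,s_t')$ are i.i.d. from the stationary one-step law. A rollout at $(s,\theta)$ returns $V(s;\theta)$ plus a fresh error. Given the past, the law of this error depends only on $(s,\theta)$, and it has mean zero and variance at most $\sigma^2$.

**Assumption 2 (Regularity).**

1. The rewards satisfy $|r|\le H$. There is a root $\theta^*$ with $\|\theta^*\|\le H$, and $(\theta-\theta^*)^\top G(\theta)\le-L\|\theta-\theta^*\|^2$ for all $\theta$.
2. For $\mu$-almost every $s$, the map $V(s;\cdot)$ is $C^p$ and $\sup_\theta\|\nabla^jV(s;\theta)\|\le\mathcal E_j(s)$ for $1\le j\le p$, where
$$\mathbb E\Big[(\delta^*)^2\{1+\mathcal E_1(s)^2\}+\mathcal E_1(s)^4+\sum_{j=2}^p\mathcal E_j(s)^2\Big]\le H.$$

Every instance that meets the regularity assumption of Zeng et al. satisfies Assumption 2 with $p=3$ and some $H$. Note that $\varepsilon_*\le\sqrt H$.

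Let $\mathcal P(\varepsilon,K)$ be the class of instances that satisfy both assumptions, have $\varepsilon_*\le\varepsilon$, and have at most $K$ states. The value $K=\infty$ places no restriction on the state space.

A *procedure with budget $(T,N)$* observes $T$ transitions and runs at most $N$ rollouts. It may choose their states and parameters sequentially and at random. Its risk is
$$
\mathcal R(\hat\theta;\varepsilon,K)=\sup_{\mathcal P(\varepsilon,K)}\|\hat\theta-\theta^*\|_{L^2},
\qquad \|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}.
$$
We assume $N\ge T$, as holds for every algorithm of Zeng et al. Positive constants $c,C$ depend only on $(d,p,\gamma,L,H,\sigma)$. We set
$$\beta=\frac{p-1}{2p},$$
so that $\beta=1/3$ when $p=3$.

## 3 Methodology

### 3.1 Finite differences and pooled residuals

Let $w_0,\dots,w_p$ solve the Vandermonde system $\sum_kw_kk^j=\mathbf 1\{j=1\}$ for $0\le j\le p$. With $e_i$ the coordinate vectors, define
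$$
(D_\nu F)_i(\theta)=\frac1\nu\sum_{k=0}^pw_kF(\theta+k\nu e_i),\qquad D_0F=\nabla F.
$$
Taylor's formula gives
$$
\|D_\nu F\|\le C\sup\|\nabla F\|,\qquad
\|D_\nu F-\nabla F\|\le C\nu^{j-1}\sup\|\nabla^jF\|\quad(2\le j\le p).\tag{1}
$$
The formula is exact for polynomials of degree $p$. For $j=p$, the last supremum can therefore be replaced by the oscillation of $\nabla^pF$ on the ball of radius $p\nu$ about $\theta$. Put $G_\nu(\theta)=\mathbb E[\delta(\theta)D_\nu V(s;\theta)]$.

A *query* is the average of $M$ fresh rollouts at one location. For each transition, we form $\hat\delta_t$ and $\hat\nabla_t$ by replacing every value of $V$ in $\delta_t(\theta)$ and $D_\nu V(s_t;\theta)$ with its own query. This takes $q=2+d(p+1)$ queries. From a batch of $m$ transitions we compute the *plain* and *pooled* estimates
$$
\hat G_{m,\nu}(\theta)=\frac1m\sum_{t=1}^m\hat\delta_t\hat\nabla_t,\qquad
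\hat G^{\rm pool}_{m,\nu}(\theta)=\frac1m\sum_{t=1}^m\bar\delta_t\hat\nabla_t,
$$
where $\bar\delta_t$ is the mean of $\hat\delta_u$ over all $u\le m$ with $s_u=s_t$. Let $\kappa_m=\min(1,K/m)$.

**Lemma 1 (Bias and variance).** Let $\|\theta\|\le H+1$, $\Delta=\|\theta-\theta^*\|$ and $0<\nu\le1$. Then
$$
\varepsilon_\theta\le\varepsilon_*+C\Delta,\qquad
\|G(\theta)\|\le C\Delta,\qquad
\|G_\nu(\theta)-G(\theta)\|\le C\varepsilon_\theta\nu^{p-1},\tag{2}
$$
and, at $\theta$,
$$
\mathbb E\|\hat G_{m,\nu}-G_\nu\|^2\le\frac Cm+\frac{C}{mM\nu^2},\qquad
\mathbb E\|\hat G^{\rm pool}_{m,\nu}-G_\nu\|^2\le\frac Cm+\frac{C(\varepsilon_\theta^2+\kappa_m)}{mM\nu^2}.\tag{3}
$$

The bias bound is the observation in Proposition 3 of Zeng et al. Pooling makes the discrepancy multiply the amplified query noise as well.

### 3.2 Choosing the radius sequentially

When states do not recur, pooling has no effect and the best radius depends on $\varepsilon_*$. We then search a dyadic grid, starting from the smallest radius. Fix a small constant $\bar\nu\le1$ and a large constant $C_\lambda\ge1$. For a batch of size $m$, let $\ell$ be the least positive integer with $4^\ell\ge m/(mM)^{2\beta}$, and set
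$$
\nu_j=\frac{2^{-j}\bar\nu}{\sqrt M},\qquad
\lambda_j=\frac{C_\lambda}{\nu_j}\sqrt{\frac{\ell}{mM}}\quad(0\le j\le\ell),\qquad
m'=\Big\lfloor\frac m{12\ell}\Big\rfloor.
$$
A *probe at level $j\ge1$* computes $\hat G_{m',\nu_j}(\theta)-\hat G_{m',\nu_{j-1}}(\theta)$ from $2m'$ fresh transitions. It is an *alarm* if its norm exceeds $\lambda_j$, and it is *quiet* otherwise.

> **Algorithm 1 (Radius scan at $\theta$).**
> 1. Start at level $j=\ell$ with a counter equal to 1.
> 2. While $j\ge1$ and fewer than $3\ell$ probes have been made, probe level $j$. Add 1 to the counter after an alarm and subtract 1 otherwise. When the counter reaches 0, decrease $j$ by 1 and reset the counter to 1.
> 3. Let $\hat\jmath$ be the final level. Return $\hat G^{\rm scan}_m(\theta)=\hat G_{\lfloor m/2\rfloor,\nu_{\hat\jmath}}(\theta)$, computed from fresh transitions.

The scan uses at most $m$ transitions. A level with no visible bias is left after a few probes, whereas a level with a large bias tends to absorb all the remaining ones.

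**Lemma 2 (Error of the scan).** If $m\ge24\ell$ and $\|\theta\|\le H$, then
$$
\|\hat G^{\rm scan}_m(\theta)-G(\theta)\|_{L^2}\le
C\Big\{\frac1{\bar\nu\sqrt m}+\varepsilon_\theta\nu_\ell^{p-1}+\sum_{j=1}^\ell\min(\varepsilon_\theta\nu_j^{p-1},\lambda_j)\Big\}.
$$
Neither $C$ nor $C_\lambda$ depends on $\bar\nu$.

### 3.3 Batched derivative-free temporal-difference learning

> **Algorithm 2 (Batched derivative-free TD).**
> 1. Set $M=\lfloor N/T\rfloor$, $\theta_0=0$ and $m_k=\lceil m_0(1+\eta L/8)^k\rceil$.
> 2. For $k=1,2,\dots$, as long as $m_1+\dots+m_k\le T/q$, compute an estimate $\hat G_k$ of $G(\theta_{k-1})$ from a fresh batch of size $m_k$. Let $\theta_k$ be the projection of $\theta_{k-1}+\eta\hat G_k$ onto $\{\|\theta\|\le H\}$.
> 3. Return the last iterate.

*DF-Pool* uses the pooled estimate with a prescribed radius $\nu(m_k)$. *DF-Scan* uses Algorithm 1. Both respect the budget $(T,N)$. The constants $\eta,C_\lambda,\bar\nu,m_0$ are fixed in the Appendix and depend only on $(d,p,\gamma,L,H,\sigma)$.

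## 4 Theoretical Analysis

For the lower bounds we assume $L\le(1-\gamma)/(2d)$ and $H\ge8$, so that the class is rich enough. They hold even when the rollout errors are known to be $\mathcal N(0,\sigma^2)$.

### 4.1 Minimax rates

Define
$$
\Psi(\kappa)=T^{-1/2}+\varepsilon^{1/p}\Big(\frac{\varepsilon^2+\kappa}{N}\Big)^{\beta}.
$$

**Theorem 1 (Minimax rate).** Let $N\ge T\ge1$, $0\le\varepsilon\le\sqrt H$ and $d+1\le K\le\infty$.

1. Run DF-Pool with $\nu(m)=\min\big[\bar\nu,\{(1+\kappa_m/\varepsilon^2)/(mM)\}^{1/(2p)}\big]$, or with $\nu(m)=\bar\nu$ if $\varepsilon=0$. Then $\mathcal R(\hat\theta;\varepsilon,K)\le C\Psi(\kappa_T)$.
2. Every procedure with budget $(T,N)$ has $\mathcal R(\hat\theta;\varepsilon,K)\ge c\Psi(\underline\kappa)$. Here $\underline\kappa=1$ if $K\ge6T^2$, and $\underline\kappa=\kappa_T/\log^2(8T)$ otherwise.

In particular,
$$
\inf_{\hat\theta}\mathcal R(\hat\theta;\varepsilon,K)\asymp
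\begin{cases}
T^{-1/2}+\varepsilon^{1/p}N^{-\beta},&K\ge6T^2,\\[2pt]
T^{-1/2}+\varepsilon N^{-\beta},&K\le N^{2\beta}.
\end{cases}\tag{4}
$$

For $K=\infty$, the upper bound amounts to balancing the bias bound of Zeng et al. against the query noise. The new content in that case is that no procedure does better. In the hard instances, the discrepancy and a small bump in the simulator share a hidden sign at each state. A single visit reveals very little about that sign, and this limits what any number of rollouts at the state can reveal about the target.

### 4.2 Adaptation to unknown specification

Let $\Lambda=\log(e+T/N^{2\beta})$.

**Theorem 2 (Price of adaptation).** Let $N\ge T\ge1$.

1. On every instance satisfying Assumptions 1 and 2, DF-Scan has
$$\|\hat\theta-\theta^*\|_{L^2}\le C\big\{T^{-1/2}+\varepsilon_*^{1/p}(\Lambda/N)^\beta\big\}.$$
2. For every procedure with budget $(T,N)$, there is $\varepsilon\in[0,1]$ such that
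$$\mathcal R(\hat\theta;\varepsilon,\infty)\ge c\Lambda^\beta\big\{T^{-1/2}+\varepsilon^{1/p}N^{-\beta}\big\}.$$
3. On every such instance with at most $N^{2\beta}$ states, DF-Pool with $\nu(m)=(mM)^{-1/(2p)}$ has
$$\|\hat\theta-\theta^*\|_{L^2}\le C\big\{T^{-1/2}+\varepsilon_*N^{-\beta}\big\}.$$

Neither algorithm is told $\varepsilon_*$. By parts 1 and 2, the smallest factor by which one procedure can exceed the minimax risk for $K=\infty$, uniformly in $\varepsilon$, is of order $\Lambda^\beta$. The obstruction is that the rollouts must be shared among about $\Lambda$ candidate radii.

### 4.3 Design trade-offs between transitions and rollouts

Table 1 compares the guarantees for $p=3$. In its last two rows, the stated number of rollouts is both necessary and sufficient among budgets $N\ge T$.

**Table 1.** Root-mean-square error and rollouts for error $O(T^{-1/2})$.

| Setting | Error | Rollouts |
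|---|---|---|
| Zeng et al., tuned for $\varepsilon=0$ | $O(T^{-1/2})$ | $T$ |
| Zeng et al., any $\varepsilon>0$ | $O(T^{-1/2}+N^{-1/3})$ | $T^{3/2}$ |
| Theorem 1, $K=\infty$ | $\asymp T^{-1/2}+(\varepsilon/N)^{1/3}$ | $T+\varepsilon T^{3/2}$ |
| Theorem 1, $d<K\le T^{2/3}$ | $\asymp T^{-1/2}+\varepsilon N^{-1/3}$ | $T+\varepsilon^3T^{3/2}$ |

Suppose the number of rollouts per transition is bounded. On a general state space, the parametric rate then survives exactly when $\varepsilon\lesssim T^{-1/2}$. With at most $T^{2/3}$ states, it survives up to the much larger discrepancy $\varepsilon\asymp T^{-1/6}$.

## 5 Inference Across Query-Noise Regimes

Let $p\ge3$. Choose a replication count $M=M_T\ge1$, a radius $\nu=\nu_T\in(0,1]$ and a fixed integer $B\ge2$. Put $T_0=\lceil T/\log T\rceil$, $\tau=T^{-1/8}$ and $\nu'=\max(\nu,\tau)$. Each step below uses fresh data.

> **Algorithm 3 (Newton correction).**
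> 1. Compute $\tilde\theta$ by DF-Scan with budget $(T_0,T_0M)$.
> 2. Form the matrix $\hat J$ with columns $\{\hat G_{T_0,\nu'}(\tilde\theta+\tau e_i)-\hat G_{T_0,\nu'}(\tilde\theta)\}/\tau$.
> 3. For $b=1,\dots,B$, compute an estimate $\hat G^{(b)}$ at $\tilde\theta$ with radius $\nu$ from $\lfloor T/B\rfloor$ transitions. Set $\hat\theta^{(b)}=\tilde\theta-\hat J^{-1}\hat G^{(b)}$, with $\hat J^{-1}:=0$ if $\hat J$ is singular.
> 4. Return the mean $\hat\theta$ of the $\hat\theta^{(b)}$ and their coordinatewise sample standard deviations $S_i$.

The cost is $(1+o(1))T$ transitions and $(1+o(1))qTM$ rollouts. Step 3 may use the plain estimate on any state space, or the pooled estimate on a finite one. Set
$$
v_T=\begin{cases}\mathbb E(\delta^*)^2+(1+\gamma^2)\sigma^2/M,&\text{plain},\\ \varepsilon_*^2,&\text{pooled},\end{cases}
\qquad
a_T=\Big(\frac1T+\frac{v_T}{TM\nu^2}\Big)^{-1/2}.
$$
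When $\nu\to\nu_\infty$, let $W=D_{\nu_\infty}V(s;\theta^*)$, $J=\nabla G_{\nu_\infty}(\theta^*)$, $c_w=\sum_kw_k^2$ and
$$
Q_T=\mathbb E\Big[\Big\{(\delta^*)^2+\frac{(1+\gamma^2)\sigma^2}M\Big\}WW^\top\Big]+\frac{c_w\sigma^2v_T}{M\nu^2}I_d.
$$

**Theorem 3 (Central limit theorem).** Fix an instance satisfying Assumptions 1 and 2 whose rollout errors are i.i.d. with variance $\sigma^2$. Suppose that
$$
\nu\to\nu_\infty\in[0,\bar\nu],\qquad
\frac{TM\nu^2}{\log T}\to\infty,\qquad
\varepsilon_*a_T\nu^{p-1}=O(1),\qquad
\frac{a_T^2}{T}Q_T\to Q_\infty.
$$
Then $J$ is invertible and
$$a_T(\hat\theta-\theta^*)\Longrightarrow\mathcal N(0,\Sigma),\qquad\Sigma=J^{-1}Q_\infty J^{-\top}.$$
If $\Sigma_{ii}>0$, then $\sqrt B(\hat\theta_i-\theta_i^*)/S_i\Longrightarrow t_{B-1}$.

The bias condition asks only for $O(1)$, so no undersmoothing is needed. Let $J^*=\nabla G(\theta^*)$ and $\Sigma_{\rm TD}=\mathbb E[(\delta^*)^2\nabla V(s;\theta^*)\nabla V(s;\theta^*)^\top]$. Substitution in Theorem 3 gives the following.

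**Corollary 1.** Let $p=3$.

1. With the plain estimate, $M=1$ and $\nu=T^{-1/6}$, the limit of $T^{1/3}(\hat\theta-\theta^*)$ is centered normal. If $\varepsilon_*=0$ and $\nu=\bar\nu$ instead, the same holds for $T^{1/2}(\hat\theta-\theta^*)$. Both use $O(T)$ rollouts.
2. The exact-gradient limit $\sqrt T(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,J^{*-1}\Sigma_{\rm TD}J^{*-\top})$ holds when $\nu=T^{-1/4}$ and $M/\sqrt T\to\infty$. If $\varepsilon_*=0$, it holds for any $M\to\infty$ with $\nu=M^{-1/4}$.
3. On a finite state space, take the pooled estimate, $M=1$ and $\nu=T^{-1/6}$. If $\varepsilon_*=0$, the limit of $\sqrt T(\hat\theta-\theta^*)$ is centered normal. If $\varepsilon_*>0$, the same estimator satisfies
$$T^{1/3}(\hat\theta-\theta^*)\Longrightarrow\mathcal N\big(0,\,c_w\sigma^2\varepsilon_*^2J^{*-1}J^{*-\top}\big).$$

**Remark 1 (Comparison).** The limit theorems of Zeng et al. stay polynomially short of both rates in part 1. Their root-$T$ limits need $T^{3/2+\zeta}$ rollouts in general and $T^{1+\zeta}$ under correct specification, for some $\zeta>0$. With a shrinking radius, their score covariance is at least $\Sigma_{\rm TD}$. They assume symmetric noise with more than four moments. Their bootstrap requires negligible query noise and multiplies the rollout cost by $B+1$. In return, their algorithms update after every transition and use three or four queries per update, whereas ours use $q$.

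## 6 Discussion

The cost of derivative-free calibration varies continuously with the Bellman discrepancy, and its form depends on whether states recur. When they do, pooling lowers the rate and removes the need to tune for specification. When they do not, a sequential choice of radius is optimal up to constants among adaptive procedures.

Some questions remain. For $N^{2\beta}<K<6T^2$, the bounds of Theorem 1 can differ by a factor $\log^{2\beta}(8T)$. We have not optimized the dependence on $d$, and the algorithms use the class constants $L$, $H$ and $\sigma$. Theorem 3 concerns a fixed instance and does not assert uniform coverage. Sampling along a single Markov trajectory is not covered.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The gradient envelope gives
$$|\delta(\theta)-\delta^*|\le\Delta\{\mathcal E_1(s)+\mathcal E_1(s')\},\tag{5}$$
and $s'\sim\mu$. This proves the first bound in (2). The other two follow from (1), (5) and Cauchy–Schwarz, applied to
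$$
G(\theta)=\mathbb E[\{\delta(\theta)-\delta^*\}\nabla V(s;\theta)]+\mathbb E[\delta^*\{\nabla V(s;\theta)-\nabla V(s;\theta^*)\}]
$$
and to $G_\nu(\theta)-G(\theta)=\mathbb E[\varepsilon_{\rm B}(s;\theta)(D_\nu V-\nabla V)(s;\theta)]$.

Write $\hat\delta_t=\delta_t(\theta)+\xi_t$ and $\hat\nabla_t=D_\nu V(s_t;\theta)+z_t$. Since $D_\nu V(s_t;\theta)$ depends on $t$ only through $s_t$, both estimates have the form
$$
\frac1m\sum_t\hat\delta_tD_\nu V(s_t;\theta)+\frac1m\sum_tR_tz_t,\tag{6}
$$
with $R_t=\hat\delta_t$ in the plain case and $R_t=\bar\delta_t$ in the pooled case.

The first sum has i.i.d. terms with mean $G_\nu(\theta)$. Their second moment is at most $C$ by (1), (5) and Assumption 2. Given the transitions and the $\xi_t$, the $z_t$ are independent and centered, with second moments at most $C/(M\nu^2)$. The second term of (6) therefore has second moment at most
$$\frac{C}{mM\nu^2}\,\mathbb E\Big[\frac1m\sum_tR_t^2\Big].$$
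As $\mathbb E\hat\delta_t^2\le C$, the plain bound follows.

For the pooled bound, let $U=V(\cdot;\theta)-V^\pi$ and split $\hat\delta_t=A_t+A_t'$, where
$$
A_t=r_t+\gamma V^\pi(s_t')-V^\pi(s_t)+\xi_t,\qquad A_t'=\gamma U(s_t')-U(s_t).
$$
Given $s_1,\dots,s_m$, the $A_t$ are independent. They are centered by the Bellman equation, and their variances are at most $C$ because $|V^\pi|\le H/(1-\gamma)$. Each distinct state thus contributes at most $C$ to the conditional mean of $\sum_t\bar A_t^2$, where bars denote averages within a state. Hence $\mathbb E\sum_t\bar A_t^2\le Cm\kappa_m$.

By Jensen's inequality, $\mathbb E\sum_t(\bar A_t')^2\le\mathbb E\sum_t(A_t')^2\le4m\|U\|_\mu^2$. To bound $\|U\|_\mu$, take a stationary trajectory $(x_k)$ and write
$$U(x_0)=\sum_{k<n}\gamma^k\{U(x_k)-\gamma U(x_{k+1})\}+\gamma^nU(x_n).$$
The braces have the law of $-A_t'$, which is square integrable, and the last term tends to zero in probability. So $U\in L_2(\mu)$. The identity $\varepsilon_{\rm B}(\cdot;\theta)=\gamma P^\pi U-U$ now gives $\|U\|_\mu\le\varepsilon_\theta/(1-\gamma)$, which proves (3). ∎

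### A.2 Proof of Lemma 2

All mean fields are evaluated at $\theta$. Let $b_j=G_{\nu_j}-G_{\nu_{j-1}}$, so that $\|b_j\|\le C\varepsilon_\theta\nu_j^{p-1}$ by (2). We have $M\nu_j^2\le1$ and $m'\ge m/(24\ell)$. By (3), a probe at level $j$ estimates $b_j$ with mean-square error at most $C\ell/(mM\nu_j^2)$. Fix $C_\lambda$ so that this is at most $\lambda_j^2/128$.

*Bias.* Suppose $\|b_j\|>2\lambda_j$. A quiet probe at level $j$ has an error of at least $\|b_j\|/2$, so its probability $\pi_j$ is at most $\lambda_j^2/(32\|b_j\|^2)$. At this level the counter is a random walk started at 1 that steps down with probability $\pi_j$. By the gambler's ruin formula, it ever reaches 0 with probability $\min\{1,\pi_j/(1-\pi_j)\}\le2\pi_j$. Thus, whatever the size of $b_j$,
$$\|b_j\|\,\mathbb P(\hat\jmath<j)^{1/2}\le\min(\|b_j\|,2\lambda_j).$$
Since $G_{\nu_{\hat\jmath}}=G_{\nu_\ell}-\sum_jb_j\mathbf 1\{\hat\jmath<j\}$, Minkowski's inequality gives
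$$
\|G_{\nu_{\hat\jmath}}-G\|_{L^2}\le C\varepsilon_\theta\nu_\ell^{p-1}+\sum_{j=1}^\ell\min(\|b_j\|,2\lambda_j).
$$

*Variance.* Let $j^*$ be the largest $j$ with $\|b_j\|>\lambda_j/2$, or 0 if there is none. Given the past, a probe at a level above $j^*$ is an alarm with probability at most $1/32$.

If $\hat\jmath>j^*$, then all $3\ell$ probes were made, and all were at levels above $j^*$. At each level that was left, quiet probes outnumber alarms by exactly one. At the final level they do not outnumber alarms. Hence at least $\ell$ probes were alarms, and a union bound over their positions gives
$$\mathbb P(\hat\jmath>j^*)\le2^{3\ell}32^{-\ell}=4^{-\ell}.$$
It follows that $\mathbb E\nu_{\hat\jmath}^{-2}\le\nu_{j^*}^{-2}+\nu_0^{-2}$. The final batch is fresh, so (3) yields
$$
\|\hat G_m^{\rm scan}-G_{\nu_{\hat\jmath}}\|_{L^2}\le C(mM)^{-1/2}(\nu_0^{-1}+\nu_{j^*}^{-1}).
$$
Here $(mM)^{-1/2}\nu_0^{-1}=1/(\bar\nu\sqrt m)$. If $j^*\ge1$, then
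$$(mM)^{-1/2}\nu_{j^*}^{-1}\le\lambda_{j^*}\le2\min(\|b_{j^*}\|,\lambda_{j^*}).$$
Adding the bias and variance bounds proves the lemma. ∎

### A.3 Upper bounds in Theorems 1 and 2

Let $C_G\ge L$ satisfy $\|G(\theta)\|\le C_G\Delta$, and set $\eta=L/C_G^2$.

**Lemma 3.** Suppose that, for all $m\ge m_0$ and $\|\theta\|\le H$, the estimate from a batch of size $m$ satisfies
$$\|\hat G-G(\theta)\|_{L^2}\le\tfrac L4\|\theta-\theta^*\|+C\rho(m),\tag{7}$$
where $\rho(m)\ge m^{-1/2}$ and $m\rho(m)$ is nondecreasing. Then Algorithm 2 has error at most $C\rho(T)$ in $L^2$.

*Proof.* Assumption 2(1) gives
$$\|\theta+\eta G(\theta)-\theta^*\|^2\le(1-2\eta L+\eta^2C_G^2)\Delta^2\le(1-\eta L/2)^2\Delta^2.$$
The projection does not increase the distance to $\theta^*$. Thus $x_k=\|\theta_k-\theta^*\|_{L^2}$ obeys
$$x_k\le(1-\eta L/4)x_{k-1}+C\rho(m_k).$$
Let $g=1+\eta L/8$, so that $g(1-\eta L/4)<1$. For $i\le k$ we have $\rho(m_i)\le(m_k/m_i)\rho(m_k)\le2g^{k-i}\rho(m_k)$. Summing a geometric series gives $x_k\le Hg^{-k}+C\rho(m_k)\le C\rho(m_k)$.

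At the last step $cT\le m_k\le T$, so $\rho(m_k)\le C\rho(T)$. If no step is taken, $T$ is bounded and the claim is trivial. ∎

We verify (7) in each case. The stated rates then follow from $N/2\le TM\le N$.

*Theorem 1(1).* By Lemma 1, the pooled estimate has error at most
$$
C\Big\{\frac1{\sqrt m}+\frac{(\varepsilon^2+\kappa_m)^{1/2}}{\nu\sqrt{mM}}+\varepsilon\nu^{p-1}\Big\}
+C\Delta\Big\{\frac1{\nu\sqrt{mM}}+\nu^{p-1}\Big\}.\tag{8}
$$
For $\nu=\nu(m)$ we have $\nu\le\bar\nu$ and $\nu\sqrt{mM}\ge\min(\bar\nu\sqrt m,m^\beta)$. Take $\bar\nu$ small and then $m_0$ large, so that the coefficient of $\Delta$ is at most $L/4$.

If $\nu(m)<\bar\nu$, the last two terms in the first braces both equal $\varepsilon^{1/p}\{(\varepsilon^2+\kappa_m)/(mM)\}^\beta$. If $\nu(m)=\bar\nu$, the last term is no larger than this, and the middle term is at most $Cm^{-1/2}$. So (7) holds with
$$\rho(m)=m^{-1/2}+\varepsilon^{1/p}\{(\varepsilon^2+\kappa_m)/(mM)\}^\beta.$$
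The product $m\rho(m)$ is nondecreasing because $m\kappa_m$ is nondecreasing and $2\beta<1$.

*Theorem 2(3).* Put $\varepsilon=\varepsilon_*$ and $\nu=(mM)^{-1/(2p)}$ in (8). For large $m_0$, this gives (7) with
$$\rho(m)=m^{-1/2}+(\varepsilon_*+\sqrt{\kappa_m})(mM)^{-\beta}.$$
If $K\le N^{2\beta}$, then $\sqrt{\kappa_T}N^{-\beta}\le T^{-1/2}$. This also proves the upper bound in the second line of (4).

*Theorem 2(1).* Let $\Lambda_m=\log\{e+m/(mM)^{2\beta}\}$, which is nondecreasing in $m$. Since $\ell\le C\Lambda_m\le C\log(e+m)$, a large $m_0$ ensures $m\ge24\ell$. For $A,\varepsilon_*>0$, splitting the dyadic sum at the radius $(A/\varepsilon_*)^{1/p}$ gives
$$\sum_j\min(\varepsilon_*\nu_j^{p-1},A/\nu_j)\le C\varepsilon_*^{1/p}A^{2\beta},$$
and this is trivial when $\varepsilon_*=0$. Also $\nu_\ell^{p-1}\le(mM)^{-\beta}$ and $\varepsilon_*\le C\varepsilon_*^{1/p}$. Inserting $\varepsilon_\theta\le\varepsilon_*+C\Delta$ in Lemma 2 bounds the error by
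$$
C\bar\nu^{p-1}\Delta+\frac C{\bar\nu\sqrt m}+C\varepsilon_*^{1/p}\Big(\frac{\Lambda_m}{mM}\Big)^\beta,
$$
with $C$ independent of $\bar\nu$. For small $\bar\nu$ this is (7). ∎

### A.4 Hard instances

Fix a smooth function $\psi$ with $\psi(u)=u$ for $|u|\le1/2$, $\psi(u)=0$ for $|u|\ge1$, and $|\psi(u)|\le|u|$. In this section and the next, $\ell\ge1$ and $\nu_1\le1$ are free parameters. Set
$$\nu_j=2^{1-j}\nu_1,\qquad h_j(\vartheta)=c_0\nu_j^p\psi(\vartheta/\nu_j)\quad(1\le j\le\ell).$$
We can choose $c_0>0$, independently of $\ell$ and $\nu_1$, so that
$$
\sum_j|h_j^{(k)}(\vartheta)|\le\frac{1-\gamma}{6p}\qquad(0\le k\le p,\ \vartheta\in\mathbb R).\tag{9}
$$
For $k<p$ the sum is dominated by a geometric series. For $k=p$ at most one term is nonzero, because $h_j^{(p)}$ vanishes outside $\nu_j/2<|\vartheta|<\nu_j$.

The state space has $d$ blocks, each of mass $1/d$. For $2\le k\le d$, block $k$ is one absorbing state with zero reward and $V=\theta_k$. The first block consists of pairs $(x,y)\in\{1,\dots,n\}\times\{\pm1\}^\ell$ with equal masses. From any of them the next state is uniform on the block. There are $n2^\ell+d-1$ states in total.

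Given signs $\chi\in\{\pm1\}^{n\times\ell}$, an index $i\le\ell$ and an amplitude $|\alpha|\le1/2$, define the instance $I(\chi,i,\alpha)$ on the first block by
$$
V((x,y);\theta)=\theta_1+\sum_jy_j\chi_{xj}h_j(\theta_1),\qquad
r\in\{\pm1\},\qquad\mathbb E[r\mid(x,y)]=\alpha y_i\chi_{xi}.
$$
The reward is the action drawn by the policy, and the next state does not depend on it. Rollout errors are $\mathcal N(0,\sigma^2)$.

**Lemma 4.** The instance $I(\chi,i,\alpha)$ satisfies Assumption 2 and has $\varepsilon_*\le2|\alpha|$. The coordinate $\theta_1^*$ does not depend on $\chi$, has the sign of $\alpha$, and satisfies
$$\tfrac23c_0|\alpha|\nu_i^{p-1}\le|\theta_1^*|\le|\alpha|/3.$$

*Proof.* On the first block, the functions $y_j\chi_{xj}$ are centered and orthonormal, and
$$\varepsilon_{\rm B}((x,y);\theta)=\alpha y_i\chi_{xi}-(1-\gamma)\theta_1-\sum_jy_j\chi_{xj}h_j(\theta_1).$$
Hence the $k$th coordinate of $G(\theta)$ is $-(1-\gamma)\theta_k/d$ for $k\ge2$, and the first is $\varphi(\theta_1)/d$, where
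$$\varphi(\vartheta)=\alpha h_i'(\vartheta)-(1-\gamma)\vartheta-\sum_jh_j(\vartheta)h_j'(\vartheta).$$
By (9), $|\varphi'+(1-\gamma)|\le(1-\gamma)/2$. So there is a unique root, and stability holds with constant $(1-\gamma)/(2d)$. The bounds on $\theta_1^*$ follow from $\varphi(0)=\alpha c_0\nu_i^{p-1}$ and (9).

Next, $\sum_j|h_j(\theta_1^*)|\le|\theta_1^*|/6$. This gives $|\varepsilon_{\rm B}(\cdot;\theta^*)|\le2|\alpha|$ and $|\delta^*|\le7/5$. With $\mathcal E_1=7/6$ and $\mathcal E_j=1/(6p)$ for $j\ge2$, the moment in Assumption 2(2) is below 8. ∎

The next lemma bounds what sequential rollouts reveal about a small tilt of the hidden signs. We may assume that a procedure runs exactly $N$ rollouts. Let $\vartheta_k$ be the first parameter coordinate in the $k$th of them.

**Lemma 5.** Fix the transitions and the procedure's random seed, and let $Y$ be the record of the rollouts. Let $P_0$ be the law of $Y$ when the entries of $\chi$ are independent and uniform. Let $P_1$ be its law when they remain independent, but those in column $i$ have means $u_x$ with $|u_x|\le u\le1/2$. Then
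$$
{\rm KL}(P_0\|P_1)\le\frac{u^2}{\sigma^2}\,\mathbb E_0\sum_{k=1}^Nh_i(\vartheta_k)^2.
$$

*Proof.* Each rollout involves at most one row of $\chi$. The likelihood of $Y$ therefore factors over rows, and the rows are independent given $Y$. With $\hat\chi_x=\mathbb E_0[\chi_{xi}\mid Y]$, we obtain
$$
\frac{dP_1}{dP_0}=\mathbb E_0\Big[\prod_x(1+u_x\chi_{xi})\Bigm|Y\Big]=\prod_x(1+u_x\hat\chi_x).
$$
We have $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, and $\mathbb E_0\hat\chi_x=0$. Hence ${\rm KL}(P_0\|P_1)\le u^2\sum_x\mathbb E_0\hat\chi_x^2$.

Let $\mathcal I$ denote mutual information under the uniform prior. Pinsker's inequality and the independence of the signs give
$$
\tfrac12\sum_x\mathbb E_0\hat\chi_x^2\le\sum_x\mathcal I(\chi_{xi};Y)\le\mathcal I(\chi_{\cdot i};Y)\le\mathcal I\big(\chi_{\cdot i};Y\mid(\chi_{\cdot j})_{j\ne i}\big).
$$
The last quantity is at most the mean divergence from the law of $Y$ given $\chi$ to any law that does not depend on column $i$. Take the law obtained by deleting the term $h_i$ from $V$. By the chain rule for Gaussian observations, the mean divergence is at most $\mathbb E_0\sum_kh_i(\vartheta_k)^2/(2\sigma^2)$. ∎

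### A.5 Lower bounds in Theorems 1 and 2

We use Le Cam's method in the following form. Suppose two priors on a class give $\theta_1^*$ the constant values $t_0$ and $t_1$, and the resulting laws of all the data are within total variation $1/2$. Under one of the priors, $|\hat\theta_1-\theta_1^*|\ge|t_1-t_0|/2$ then has probability at least $1/4$. So the risk is at least $|t_1-t_0|/4$.

**Proof of Theorem 1(2).** Take $\ell=1$ and $\alpha=\varepsilon/(2\sqrt H)$. It suffices to bound the risk below by a multiple of each of
$$T^{-1/2},\qquad\varepsilon N^{-\beta},\qquad\varepsilon^{1/p}(\underline\kappa/N)^\beta.$$

*First term.* Take $n=1$ and delete $h_1$. Give the rewards on the first block the constant mean $\pm t$, where $t=(1-\gamma)/(4\sqrt T)$. Both instances satisfy Assumption 2 and are correctly specified, with $\theta_1^*=\pm1/(4\sqrt T)$. They share a simulator, so the divergence is at most $Tt\log\{(1+t)/(1-t)\}\le3/16$.

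*Second term.* Take $n=1$ and compare $I(1,1,\alpha)$ with $I(-1,1,-\alpha)$. The transitions have the same law, and the divergence due to the rollouts is at most $2Nc_0^2\nu_1^{2p}/\sigma^2$. With $\nu_1=cN^{-1/(2p)}$, Lemma 4 separates the targets by a multiple of $\varepsilon N^{-\beta}$.

*Third term.* We may assume $0<\alpha\le\sqrt{\underline\kappa}/30$. For larger $\alpha$, the third term is at most a multiple of the second. Draw $\chi$ uniformly and compare the amplitudes $\alpha$ and $-\alpha$. By the symmetry $\chi\mapsto-\chi$, the transitions have the same law under both priors. Given the transitions, the signs are independent with means $\pm u_x$, where
$$
u_x=\tanh(Z_x\operatorname{artanh}\alpha),\qquad Z_x=\sum_{t:\,x_t=x}y_tr_t.
$$
We claim that, for a suitable $n$, with probability at least $3/4$,
$$\max_x|u_x|\le u:=10\alpha/\sqrt{\underline\kappa}\le1/3.\tag{10}$$
Any $n\le n_K:=\lfloor(K-d+1)/2\rfloor$ is allowed, and $n_K\ge K/(d+2)$.

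If $K\ge6T^2$, take a finite $n\le n_K$ with $n\ge6T^2/(d+2)$. The probability that some $x$ occurs twice among $s_1,\dots,s_T$ is at most $T^2/(2d^2n)\le1/4$. When none does, $|u_x|\le\alpha$ for all $x$.

If $K<6T^2$, take $n=\min(T,n_K)$. Put $l=\log(8T)$ and $\bar n=T/(dn)\le3/\kappa_T$. Given $\chi$, the sum $Z_x$ has i.i.d. terms bounded by 1, mean $\pm\alpha\bar n$, and variance at most $\bar n$. Bernstein's inequality and a union bound show that
$$\max_x|Z_x|\le\alpha\bar n+\sqrt{2\bar nl}+2l$$
with probability at least $1-2ne^{-l}\ge3/4$. Since $|u_x|\le2\alpha|Z_x|$, on this event
$$\max_x|u_x|\le6\alpha^2/\kappa_T+9\alpha l/\sqrt{\kappa_T}\le10\alpha l/\sqrt{\kappa_T}.$$
This proves (10).

Choose $\nu_1^{2p}=\sigma^2/(32c_0^2u^2N)$. If this exceeds 1, then $\varepsilon^2\le C/N$ and the third term is at most $CN^{-1/2}\le CT^{-1/2}$, so there is nothing to prove.

Otherwise apply Lemma 5 on the event (10). Each of the two conditional laws has divergence at most $1/32$ from $P_0$, and so lies within total variation $1/8$ of it. The full laws are thus within $1/4+1/4$ of each other. By Lemma 4, the targets differ by at least $c\alpha\nu_1^{p-1}\ge c\varepsilon^{1/p}(\underline\kappa/N)^\beta$. ∎

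**Proof of Theorem 2(2).** Let $X=T/N^{2\beta}$. If $X<16$, then $\Lambda$ is bounded and Theorem 1 applies. Otherwise, with a small constant $c_1\le1$, set
$$
\ell=\lfloor\tfrac14\log_2X\rfloor\asymp\Lambda,\qquad
\nu_j=2^{-j}\sqrt{T/N},\qquad
\alpha_j=c_1\sqrt{\ell/N}\,\nu_j^{-p},\qquad n=2T^2.
$$
Since $\sqrt N\nu_j^p=(2^{-j}\sqrt X)^p\ge2^{p\ell}$, we have $\alpha_j\le1/2$.

Draw $\chi$ uniformly. The null prior has amplitude 0, and the $i$th alternative is $I(\chi,i,\alpha_i)$. Write $\mathbb E_0$ for expectation under the null. For every $\vartheta$,
$$\sum_i\psi(\vartheta/\nu_i)^2\le\sum_{i:\,\nu_i\ge|\vartheta|}(\vartheta/\nu_i)^2\le\tfrac43.$$
Therefore
$$\sum_{i=1}^\ell\alpha_i^2\,\mathbb E_0\sum_{k=1}^Nh_i(\vartheta_k)^2\le\tfrac43c_0^2c_1^2\ell.$$
For small $c_1$, some index $i$ contributes at most $\sigma^2/8$ to this sum. Fix that index.

With probability at least $3/4$, no $x$ occurs twice among $s_1,\dots,s_T$. On this event the transitions have the same law under the null and the alternative, because the rewards on the first block are independent fair signs under both. Given such transitions, $\chi$ is uniform under the null. Under the alternative, only column $i$ is tilted, with $|u_x|\le\alpha_i$. Lemma 5 and the inequalities of Pinsker and Jensen bound the total variation by $1/4+(1/16)^{1/2}=1/2$.

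Both priors are supported on $\mathcal P(\varepsilon,\infty)$ with $\varepsilon=2\alpha_i\le1$. Their targets differ by at least a multiple of
$$
\alpha_i\nu_i^{p-1}=\alpha_i^{1/p}\Big(\frac{c_1^2\ell}N\Big)^\beta=c_12^i\sqrt{\frac\ell T}.
$$
The middle expression is at least $c\Lambda^\beta\varepsilon^{1/p}N^{-\beta}$, and the last is at least $c\Lambda^\beta T^{-1/2}$. ∎

### A.6 Proof of Theorem 3

Constants may now depend on the instance. The hypotheses give $a_T\to\infty$, so $\varepsilon_*>0$ forces $\nu_\infty=0$. In either case $G_{\nu_\infty}(\theta^*)=0$.

*Step 1: the mean field.* The operator $D_\nu$ commutes with differentiation. By (1), $\|\nabla^jD_\nu V\|\le C\mathcal E_{j+1}$ for $j=0,1,2$, and $\|\nabla^j(D_\nu V-\nabla V)\|\le C\nu\mathcal E_{j+2}$ for $j=0,1$. Differentiating under the expectation gives, for $\|\theta\|\le H+1$ and $\nu\in[0,1]$,
$$\|\nabla^2G_\nu(\theta)\|\le C,\qquad\|\nabla G_\nu(\theta)-\nabla G(\theta)\|\le C\nu.\tag{11}$$
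By dominated convergence, $J_\nu:=\nabla G_\nu(\theta^*)\to J$.

Stability implies $x^\top J^*x\le-L\|x\|^2$ for all $x$. If $\nu_\infty=0$, then $J=J^*$. If $\nu_\infty>0$, then $\varepsilon_*=0$, and (2) gives $\|J-J^*\|\le C\bar\nu^{p-1}\le L/4$ by the choice of $\bar\nu$. In both cases $J$ is invertible.

*Step 2: the pilot estimates.* Let $\tilde\Delta=\|\tilde\theta-\theta^*\|$. Theorem 2(1) gives
$$\tilde\Delta=O_P\big(T_0^{-1/2}+\varepsilon_*^{1/p}\{\log T/(T_0M)\}^\beta\big)=O_P(T^{-1/4}).$$
Always $a_T\le\sqrt T$. If $\varepsilon_*>0$, then $v_T\ge\varepsilon_*^2$ gives $a_T\le C\nu\sqrt{TM}$. Together with $a_T\nu^{p-1}=O(1)$, this yields $a_T=O((TM)^\beta)$. Hence $a_T\tilde\Delta=O_P(\log T)$ in all cases.

By (3) and (11),
$$\hat J-J_{\nu'}=O_P(T_0^{-1/2}\tau^{-2}+\tau+\tilde\Delta).$$
If $\nu'\ne\nu$, both radii are at most $\tau$, so $\|J_{\nu'}-J_\nu\|\le C\tau$. Thus $\hat J-J_\nu=O_P(T^{-1/8})$. Expanding $G_\nu$ about $\theta^*$ gives
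$$
\hat\theta^{(b)}-\theta^*=-\hat J^{-1}\big\{\hat G^{(b)}-G_\nu(\tilde\theta)+G_\nu(\theta^*)\big\}+O_P(T^{-1/8}\tilde\Delta),\tag{12}
$$
and the remainder is $o_P(1/a_T)$.

*Step 3: the bias.* We have $\|G_\nu(\theta^*)\|\le\varepsilon_*\|(D_\nu V-\nabla V)(\cdot;\theta^*)\|_\mu$, which vanishes if $\varepsilon_*=0$. Otherwise $\nu\to0$. The oscillation form of (1), continuity of $\nabla^pV$ and dominated convergence then show that the bound is $o(\nu^{p-1})$. So $a_TG_\nu(\theta^*)\to0$.

*Step 4: linearization.* Let $m=\lfloor T/B\rfloor$ and use (6) at $\tilde\theta$. Define
$$
\zeta_t=(\delta_t^*+\xi_t)W(s_t)+R_t^*z_t,
$$
where $R_t^*=\delta_t^*+\xi_t$ in the plain case and $R_t^*=\varepsilon_{\rm B}(s_t;\theta^*)$ in the pooled case. We show that
$$\hat G^{(b)}-G_\nu(\tilde\theta)=\frac1m\sum_t\zeta_t+o_P(1/a_T).\tag{13}$$

Given $\tilde\theta$, the vectors
$$\hat\delta_tD_\nu V(s_t;\tilde\theta)-G_\nu(\tilde\theta)-(\delta_t^*+\xi_t)W(s_t)$$
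are i.i.d. and centered. By (1), (5) and dominated convergence, their second moment tends to zero as $(\tilde\theta,\nu)\to(\theta^*,\nu_\infty)$, uniformly in $M$. Their average is therefore $o_P(T^{-1/2})$.

Next, $\mathbb E[m^{-1}\sum_t(R_t-R_t^*)^2\mid\tilde\theta]\le C(\tilde\Delta^2+1/T)$. In the plain case this follows from (5). In the pooled case, apply Jensen's inequality to the state averages of $\delta_t(\tilde\theta)-\delta_t^*$. Treat the conditionally centered terms $\delta_t^*+\xi_t-R_t^*$ as the $A_t$ were treated in A.1, using that there are finitely many states.

Hence $a_Tm^{-1}\sum_t(R_t-R_t^*)z_t$ has conditional second moment at most
$$\frac{Ca_T^2(\tilde\Delta^2+1/T)}{TM\nu^2}.$$
If $\varepsilon_*>0$, this is $o_P(1)$ because $a_T^2\le CTM\nu^2$. If $\varepsilon_*=0$, it is $O_P\{\log T/(TM\nu^2)\}=o_P(1)$. This proves (13).

*Step 5: the limit.* For each $T$, the $\zeta_t$ are i.i.d. and centered. Their covariance is $Q_T$, since $z_t$ is centered, independent of the other variables, and has covariance $c_w\sigma^2(M\nu^2)^{-1}I_d$. Moreover,
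$$
\frac{a_T^2}T\|\zeta_t\|^2\le2(\delta_t^*+\xi_t)^2\|W(s_t)\|^2+2\,\frac{(R_t^*)^2}{v_T}\,M\nu^2\|z_t\|^2,
$$
where the last term is absent if $v_T=0$.

Squares of normalized sums of centered i.i.d. variables with finite variance are uniformly integrable. This applies to $M\xi_t^2$ and $M\nu^2\|z_t\|^2$, and it shows that $(R_t^*)^2/v_T$ is uniformly integrable too. Products of independent uniformly integrable variables keep this property. The right side is thus uniformly integrable, and the Lindeberg condition holds.

The $B$ batches are independent. By (12) and (13), the vectors $a_T(\hat\theta^{(b)}-\theta^*)$ converge jointly to independent $\mathcal N(0,B\Sigma)$ vectors. Both conclusions follow from the continuous mapping theorem. ∎
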